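# How many targets does it take to leave a foveated observer with no stable heading?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural ring models of navigation turn visible targets into a direction by minimizing a free energy. When the ring magnifies the front of the visual field, as in the model of Strickland and Bernoff, turning changes the energy, and there may be no stable heading. We ask how many targets are needed for this to happen on an open set of scenes. Our observer turns in place, has no blind spot, and has a continuous neural density that does not increase toward the periphery. In the unweighted model, at any inverse temperature $\beta$, some finite number of targets suffices precisely when the density is not uniform. The least number is then three if $\beta\le\beta_*\approx3.137$. It is two if $\beta>\beta_*$, provided the density is strictly decreasing beyond a neural angle of $60^\circ$. The constant $\beta_*$ is the tricritical value of the unwarped model and does not depend on the density. In the two-target scenes we construct, almost every observer that starts out facing between the targets turns back and forth forever, if its neurons are fast enough. Finally, we allow neural weighting and let $\beta\to\infty$. If the density at a neural angle of $90^\circ$ is below its frontal value, we find an island of scenes with no stable heading whose limiting shape is an explicit lens determined by the ratio of the two densities.

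**Subject:** Mathematical biology, spatial decision-making, neural ring models, bifurcation theory

## 1 Introduction

An animal approaching two targets often steers between them and then commits abruptly to one [1]. Spin models explain this as a bifurcation in a network with local excitation and long-range inhibition [1, 2, 3]. For equal targets the transition is continuous at high neural noise and hysteretic at low noise, and a tricritical point separates the two regimes [2, 3]. Gorbonos, Gov and Couzin [3] found that a moving observer can pass through infinitely many such bifurcations. In these models, however, the energy depends only on the angles between targets. An observer at a fixed position can find a minimizer and turn toward it without disturbing it. The reduced description of Salahshour and Couzin [4] also assigns a potential to the heading.

Strickland and Bernoff [5] recently added finite target sizes and a neural map that magnifies the front of the visual field. The energy now depends on the heading, so a decision must survive the act of turning toward it. Self-consistency problems of this kind also arise in the anisotropic aggregation model of Evers, Fetecau and Ryzhik [6], which has no neural competition. In their computed bifurcation diagrams, Strickland and Bernoff found thin islands with no stable self-consistent heading, at the tips of the horn-shaped regions of bistability. They associated the islands with relaxation loops and cautioned that a numerical grid can miss them. To our knowledge, no condition for their existence or absence has been proved.

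In this paper we ask how simple a scene can be while robustly denying the observer a stable heading. We assume a nonincreasing neural density and no blind spot. For the unweighted model, every nontrivial warp can be defeated by some scene. If the density is strictly decreasing beyond a neural angle of $60^\circ$, the least number of targets is the same for every warp: it drops from three to two as the inverse temperature passes an explicit constant. For the weighted model we compute an island in the limit of low noise, assuming that the density has begun to fall by a neural angle of $90^\circ$.

The mechanism is a negative feedback. Two targets look farthest apart when the observer faces midway between them. When the stronger target suppresses the weaker one, the observer turns toward the winner. This reduces their neural separation, weakens the inhibition, and lets the loser recover.

The proofs reduce the two-target problem to one scalar equation for the heading and one scalar test for neural stability. An exact identity links the two, and a comparison argument reduces unequal targets to equal ones. Section 2 describes the model, Section 3 states the results, and the appendices contain the proofs.

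## 2 Methods

### 2.1 Target perception and the neural mapping

We use the model of [5] with the cosine kernel. Throughout, the neural density $\mu$ is continuous, even, positive on $(-\pi,\pi)$, nonincreasing on $[0,\pi]$, and of unit mass. The neural map and its inverse are
$$\mathcal U(\theta)=2\pi\int_0^\theta\mu(\phi)\,d\phi,\qquad \mathcal V=\mathcal U^{-1}.$$
On $[0,\pi]$ the map $\mathcal U$ is concave and $\mathcal U(\theta)\ge\theta$. The inequality is strict on $(0,\pi)$ unless $\mu$ is constant. Put
$$\alpha=\mathcal V(\pi/2),\qquad \lambda=\mu(\alpha)/\mu(0)\in(0,1].$$
Some results use the following condition.

**(F)** The density $\mu$ is strictly decreasing on $[\mathcal V(\pi/3),\pi]$.

For example, the linear cutoff density of [5] with no blind spot is constant on $[0,a]$ and falls linearly to zero at $\pi$. It satisfies (F) when $a\le\pi/5$. This includes the values $a=0$ and $a=\pi/8$ for which islands are shown in [5, Figs. 2 and 3].

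A *scene* consists of $K$ allocentric bearings $\varphi_k$ and positive weights $\rho_k$ with sum one. At heading $\Phi$, target $k$ has egocentric angle $\theta_k=\varphi_k-\Phi\in[-\pi,\pi]$ and neural angle $\tilde\theta_k=\mathcal U(\theta_k)$.

In the *unweighted* model the $\rho_k$ do not depend on $\Phi$. Any scene with distinct bearings is produced by small identical discs at suitable distances.

In the *weighted* model the targets are unoccluded discs. The weight $\rho_k$ is proportional to a signal strength times the integral of a function $\omega$ over the visual arc of the disc. We take $\omega$ to be even, Lipschitz, and positive on $(-\pi,\pi)$.

### 2.2 Neural dynamics and navigation

Let $S(x)=1/(1+e^{-x})$. We hold the position fixed, as is done in counting equilibria in [5]. The activities $n_k\in(0,\rho_k)$ and the heading obey
$$\tau_0\frac{dn_k}{dt}=\rho_kS(x_k)-n_k,\qquad \frac{d\Phi}{dt}=\kappa R\sin(\Theta/2),\tag{1}$$
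where
$$\gamma=Re^{i\Theta}=\sum_k n_ke^{i\tilde\theta_k},\qquad x_k=2\beta\operatorname{Re}\big(\gamma e^{-i\tilde\theta_k}\big).$$
Here $\beta>0$ is the inverse temperature, $\tau_0>0$ is the neural timescale, and $\kappa>0$ is fixed. At a frozen heading, $\gamma$ follows the gradient flow of
$$\mathcal G(\gamma)=\frac{|\gamma|^2}{2}-\frac1{2\beta}\sum_k\rho_k\ln(1+e^{x_k}).$$
With $\mathbf e_k=(\cos\tilde\theta_k,\sin\tilde\theta_k)^T$, the Hessian of $\mathcal G$ is
$$\mathcal Q=I-2\beta\sum_k\rho_kS'(x_k)\,\mathbf e_k\mathbf e_k^T.\tag{2}$$

### 2.3 Self-consistent equilibria and restless scenes

A neural equilibrium is *self-consistent* (SC) if $\gamma$ is real and positive. As in [5], a consensus pointing directly backward does not count. An SC equilibrium is *$\gamma$-stable* if $\mathcal Q$ is positive definite. It is *stable* if, in addition, $d\Theta/d\Phi<0$ along the branch of neural equilibria through it. This last condition is the navigational stability of [5].

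We call a scene *restless* if none of its SC equilibria has a positive semidefinite Hessian. Such a scene has no stable heading, even marginally. For the unweighted model, let $K_{\min}(\mu,\beta)$ be the least $K$ for which the restless $K$-target scenes contain a nonempty open set. If there is no such $K$, set $K_{\min}=\infty$.

For two targets we take $\varphi_1=0$ and $\varphi_2=\Delta\in(0,\pi)$, and write $\eta=\ln(\rho_1/\rho_2)$. In the weighted model $\eta$ is a $C^1$ function of $\Phi$.

## 3 Results

Let $m_*\approx0.9452$ be the unique positive root of
$$(2-\cosh m)(1+e^m)=m(2\cosh m-1),\tag{3}$$
and define
$$\mathcal B(m)=1+\cosh m+\tfrac m2(1+e^{-m}),\qquad \beta_*=\mathcal B(m_*)\approx3.137.\tag{4}$$
At $\beta_*$ the pitchfork of the unwarped equal-target model changes from supercritical to subcritical (Appendix B.1). It is therefore the tricritical point of [2, 3], where the temperature is $2/\beta$. Our first result shows that the same number controls restlessness in the warped model.

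**Theorem 1 (two targets).** *Consider the unweighted model.*

*(a) If $\rho_1\ne\rho_2$ and $2\beta\min(\rho_1,\rho_2)\le\beta_*$, the scene has a stable SC equilibrium. In particular, when $\beta\le\beta_*$ every two-target scene with unequal weights has one.*

*(b) Suppose that (F) holds and $\beta>\beta_*$. There is a separation $\Delta_0\in(0,2\alpha)$ with the following properties. Every scene with $\Delta\le\Delta_0$ has exactly one SC equilibrium and is not restless. For every $\epsilon>0$, a nonempty open set of scenes with $\Delta_0<\Delta<\Delta_0+\epsilon$ is restless.*

Thus, as the targets separate, restless scenes appear no later than multistable ones. This agrees with the position of the computed islands at the tips of the horns.

Part (b) also gives islands in physical space. Fix the centers of two identical discs and let their radius tend to zero. Then $\eta$ tends to the logarithm of the ratio of the distances to the centers, so $(\Delta,\eta)$ become bipolar coordinates for the observer. These take every value in $(0,\pi)\times\mathbb R$. Under the hypotheses of (b), all sufficiently small discs therefore have an open set of restless positions.

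**Theorem 2 (the number of targets).** *In the unweighted model, for every $\beta>0$, the number $K_{\min}(\mu,\beta)$ is finite if and only if $\mu$ is not constant. Moreover,*
$$K_{\min}(\mu,\beta)=\begin{cases}3&\text{if }\beta\le\beta_*\text{ and }\mu\text{ is not constant},\\ 2&\text{if }\beta>\beta_*\text{ and (F) holds}.\end{cases}$$

The three-target scenes in the proof lie near three equal targets spaced $120^\circ$ apart, and they have no SC equilibrium at all. The two-target scenes do have SC equilibria, but each is a saddle of the neural energy. This forces sustained motion.

**Theorem 3 (perpetual scanning).** *Take an unweighted restless two-target scene with $\Delta<2\alpha$, and let $\tau_0$ be sufficiently small. For almost every initial state with $0<\Phi(0)<\Delta$, the heading in (1) remains in $(0,\Delta)$ and has no limit as $t\to\infty$.*

Foveal weighting opposes the feedback described in the introduction, because turning toward the winner increases its weight. At low noise it cannot remove the island. For $\lambda<1$, define the nonempty lens
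$$\mathcal L_\lambda=\Big\{(g,\xi):\ g=2+2\cosh w,\ \ w>0,\ \ \big|\xi+\tfrac12\lambda g\big|<w-\lambda\sinh w\Big\}.\tag{5}$$

**Theorem 4 (the island at low noise).** *Fix $\mu$ with $\lambda<1$, and fix any weighting $\omega$ as in Section 2.1, possibly constant. Let $\beta\to\infty$ along two-target scenes for which*
$$2\beta\rho_2\big|_{\Phi=0}\to g\in(0,\infty),\qquad 2\beta\,\mathcal U'(\alpha)(\alpha-\Delta)\to\xi\in\mathbb R.$$

*(a) If $(g,\xi)\in\mathcal L_\lambda$, the scenes are restless for all large $\beta$.*

*(b) If $(g,\xi)$ lies outside the closure of $\mathcal L_\lambda$, they have a stable SC equilibrium for all large $\beta$.*

*(c) If $(g,\xi)\in\mathcal L_\lambda$ and $\tau_0$ is fixed and sufficiently small, then (1) has a nonconstant periodic solution for all large $\beta$. These solutions can be chosen so that*
$$\lim_{\tau_0\to0}\ \lim_{\beta\to\infty}\ \beta\,(\max\Phi-\min\Phi)=\frac{\sinh w-w}{\mathcal U'(0)-\mathcal U'(\alpha)}.$$

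The island has width of order $1/\beta$ in both separation and weight, which helps explain why a grid can miss it. Its gain $g$ ranges from $4$ to $2+2\cosh w_\lambda$, where $w_\lambda>0$ solves $w=\lambda\sinh w$. For the linear cutoff, $\lambda<1$ exactly when $a<\pi/3$, and then $\lambda^2=(\pi+a)/(2\pi-2a)$. At $a=0$ the range is approximately $4<g<6.67$.

## 4 Conclusions

Minimizing a neural energy does not guarantee a decision once the energy depends on the heading. Among unweighted observers with a nonincreasing density and no blind spot, only the unwarped observer has no open set of restless scenes. Under (F), two targets suffice exactly when $\beta>\beta_*$. The simulations in [5] use $\beta\ge10$, well above this threshold.

The results suggest an experiment on a tethered animal that is free to turn. At low noise and with $\lambda<1$, a strong and a weak target should induce scanning in a narrow range of separations near $\alpha$. In the low-noise limit, the ratio of the largest to the smallest weak-target weight in this island is $\cosh^2(w_\lambda/2)$. Measuring that ratio would determine $\mu(\alpha)/\mu(0)$ without knowledge of $\beta$ or $\omega$.

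We have not determined the sharp two-target threshold for weighted observers, or for densities whose plateau is too wide for (F). The fly and locust parameters fitted in [5] have both features, as well as a blind spot, so our theorems do not cover them. We also make no claim about walking observers, which may cross an island before completing an oscillation.

## Appendix A. Two-Target Equilibria and Their Stability

### A.1 Neural stability

Let $\delta$ be the neural angle between the targets, and suppose that $J=\cos\delta\in(-1,1)$. Put $g_k=2\beta\rho_k$ and $y_k=2\beta n_k$. The neural equilibrium equations become
$$y_k=g_kS(x_k),\qquad x_1=y_1+Jy_2,\qquad x_2=y_2+Jy_1.\tag{6}$$
Define $E(x)=1+e^x$ and $D(x)=1+e^x-x$, and write $E_k,D_k$ for their values at $x_k$. We will use three elementary facts.

- We have $S'=S/E$, $D\ge2$, and $D(x)>2x$.
- On $x\ge0$, the function $D$ is increasing and $D(x)\ge D(-x)$.
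- For each real $c$, the function $x/S(cx)$ has derivative $1+(1-cx)e^{-cx}>0$.

Set
$$F=-Jy_1y_2=y_k(y_k-x_k),\qquad T_k=\frac{y_k-x_k}{D_k}=\frac{F}{y_kD_k},\qquad \Lambda=1-T_1-T_2.\tag{7}$$

**Lemma 1.** *The Hessian $\mathcal Q$ is positive definite if $\Lambda>0$, singular and positive semidefinite if $\Lambda=0$, and indefinite if $\Lambda<0$. If $y_1>y_2$, then $x_1>|x_2|$ and $y_1D_1>y_2D_2$.*

*Proof.* We have $E_k-y_k=D_k(1-T_k)$ and $J^2y_1y_2=D_1D_2T_1T_2$. Hence (2) gives
$$\det\mathcal Q=\frac{(E_1-y_1)(E_2-y_2)-J^2y_1y_2}{E_1E_2}=\frac{D_1D_2}{E_1E_2}\Lambda,\qquad \operatorname{tr}\mathcal Q=\sum_k\frac{D_k}{E_k}(1-T_k).$$
The $T_k$ have the same sign, so $\Lambda\ge0$ implies that both are less than one and the trace is positive. The last assertion follows from $x_1\pm x_2=(1\pm J)(y_1\pm y_2)>0$ and the properties of $D$. ∎

### A.2 A scalar equation for the heading

For $0<\Phi<\Delta$, put
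$$p=\mathcal U(\Phi),\qquad q=\mathcal U(\Delta-\Phi),\qquad\delta=p+q.$$
Call $(\Phi,\Delta)$ *admissible* if $\delta<\pi$. By concavity, $\delta$ is nondecreasing in $\Phi$ up to $\Delta/2$, where it is maximal. If $\Delta<2\alpha$, every $\Phi\in(0,\Delta)$ is therefore admissible.

**Lemma 2.** *Fix $\beta$. Every SC equilibrium has an admissible heading. For each admissible $(\Phi,\Delta)$, exactly one choice of weights and neural state gives an SC equilibrium. This choice is $C^1$ in $(\Phi,\Delta)$.*

*Proof.* At an SC equilibrium, $n_1\sin\tilde\theta_1+n_2\sin\tilde\theta_2=0$. The sines cannot both vanish, because $0<\Delta<\pi$. So the targets lie on opposite sides of the heading, at absolute neural angles $p,q\in(0,\pi)$. The identity $R\sin p=n_2\sin(p+q)$ gives $p+q<\pi$. Then $\mathcal V(p)+\mathcal V(q)<\pi$, so the heading lies on the shorter arc between the targets.

With $r=2\beta R$, self-consistency means $y_1e^{-ip}+y_2e^{iq}=r$. Equivalently,
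$$y_1=\frac{r\sin q}{\sin\delta},\quad y_2=\frac{r\sin p}{\sin\delta},\quad x_1=r\cos p,\quad x_2=r\cos q.\tag{8}$$
The gains must be $g_k=y_k/S(x_k)$. As a function of $r>0$, their sum has positive derivative and runs from $0$ to $\infty$. The condition $g_1+g_2=2\beta$ thus determines $r$ uniquely, and smoothly in $(p,q)$. ∎

Note that $r\le y_1+y_2<2\beta$. We regard $\Lambda$ as a function of $(\Phi,\Delta)$ through this state. The logarithm of its weight ratio is
$$h(\Phi,\Delta)=\ln\frac{\sin q}{\sin p}+\ln\frac{S(r\cos q)}{S(r\cos p)}.\tag{9}$$
The SC equilibria of a scene correspond exactly to the solutions of $h=\eta$.

The second term in (9) is bounded. Hence $h\to+\infty$ as $\Phi\to0$ and $h\to-\infty$ as $\Phi\to\Delta$, locally uniformly in $\Delta\in(0,\pi)$. The reflection $\Phi\mapsto\Delta-\Phi$ preserves $\Lambda$ and changes the sign of $h$.

### A.3 Navigational stability

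**Lemma 3.** *At admissible points the following hold.*

*(i) A $\gamma$-stable SC equilibrium is stable if and only if $\partial_\Phi h<d\eta/d\Phi$.*

*(ii) If $\Lambda>0$, then $\partial_\Phi h<0$.*

*(iii) If $\Lambda\le0$, then $\max(p,q)>\pi/3$.*

*(iv) If (F) holds, $\Lambda=0$, and $p\neq q$, then $\partial_\Phi h<0$.*

*Proof.* Consider any $C^1$ family of solutions of (6) at fixed $\beta$, and denote derivatives along it by primes. Put $\ell_k=\ln y_k$ and $\ell=\ell_1-\ell_2$. Logarithmic differentiation gives
$$D_1\big[(1-T_1)\ell_1'+T_1\ell_2'\big]+y_2\delta'\sin\delta=E_1\rho_2\eta',$$
$$D_2\big[(1-T_2)\ell_2'+T_2\ell_1'\big]+y_1\delta'\sin\delta=-E_2\rho_1\eta'.$$
Dividing by $D_1$ and $D_2$ and subtracting yields
$$\Lambda\ell'-G\,\delta'\sin\delta=P\eta',\qquad G=\frac{y_1}{D_2}-\frac{y_2}{D_1},\quad P=\frac{E_1\rho_2}{D_1}+\frac{E_2\rho_1}{D_2}.\tag{10}$$
Here $0<P<3/2$, since $D(x)>2x$.

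First apply (10) to the family of Lemma 2 at fixed $\Delta$. There $\ell$ equals $\ell_0:=\ln(\sin q/\sin p)$, and the logarithmic weight ratio is $h$. Writing $u_1=\mathcal U'(\Phi)$ and $u_2=\mathcal U'(\Delta-\Phi)$, we obtain
$$-P\,\partial_\Phi h=\Lambda\,(u_1\cot p+u_2\cot q)+G\,(u_1-u_2)\sin\delta.\tag{11}$$

Next apply (10) to the branch of neural equilibria of the given scene as $\Phi$ varies. Subtracting the two instances at the SC equilibrium gives
$$\Lambda(\ell_0'-\ell')=P\Big(\partial_\Phi h-\frac{d\eta}{d\Phi}\Big).$$
Along that branch, $\operatorname{Im}\gamma=n_1(e^{\ell_0-\ell}-1)\sin p$. This proves (i).

By reflection we may assume $p\le q$. Then $p<\pi/2$ and $u_1\ge u_2>0$, so
$$u_1\cot p+u_2\cot q\ge u_2(\cot p+\cot q)>0.$$
By (8) and Lemma 1, $G\ge0$, with strict inequality when $p<q$. Now (ii) follows from (11).

For (iii), suppose $p,q\le\pi/3$. If $J\ge0$, then $\Lambda\ge1$. If $J<0$, then (8) and $D_k>2x_k>0$ give
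$$T_1+T_2<-\tfrac12\cot\delta\,(\tan p+\tan q)=\tfrac12(\tan p\tan q-1)\le1.$$
In both cases $\Lambda>0$.

Under the hypotheses of (iv), part (iii) and (F) give $u_1>u_2$. The last term in (11) is then positive. ∎

## Appendix B. The Two-Target Threshold

### B.1 Equal weights

We first check that (3) has one positive root. Write $c=\cosh m$. On $(0,1]$, the functions $2-c$ and $(1+e^m)/m$ are positive and decreasing, while $2c-1$ increases. On $[1,\infty)$, the left side of (3) decreases and the right side increases. The left side minus the right side is positive at $0.94$ and negative at $0.95$. It therefore has the sign of $m_*-m$ for all $m>0$. Since $\mathcal B$ increases from $\mathcal B(0)=2$, we have $2<\beta_*<\mathcal B(0.95)<3.15$.

At the midpoint $\Phi=\Delta/2$, with $\Delta<2\alpha$, we have $g_1=g_2=\beta$ and $x_1=x_2=m>0$. Equations (6) and (7) give
$$\frac m{S(m)}=\beta(1+\cos\delta),\qquad \Lambda=\frac{2S(m)}{D(m)}\big(\mathcal B(m)-\beta\big).\tag{12}$$
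Thus $m$ decreases strictly with $\Delta$. For $\beta>2$, let $m_0>0$ solve $\mathcal B(m_0)=\beta$. Since $m_0/S(m_0)<2\beta$, this value is attained at a unique $\Delta_1\in(0,2\alpha)$. At the midpoint, $\Lambda$ has the sign of $\Delta_1-\Delta$.

**Lemma 4.** *Consider a solution of (6) with $|J|<1$, $g_1=g_2=g$, and $x_{1,2}=m\pm z$, where $z>0$. Then $m>0$, and $\Lambda$ has the sign of a function $W(m,z)$ that is continuous on $m>0$, $z\ge0$. The value $W(m,0)$ has the sign of $m_*-m$. If $g\le\beta_*$, then $\Lambda>0$.*

*Proof.* We have $2m=(1+J)(y_1+y_2)>0$. With $C=\cosh z$, put
$$\Sigma=S(x_1)+S(x_2)=\frac{e^m+C}{c+C},\qquad \Xi=S(x_1)-S(x_2)=\frac{\sinh z}{c+C},$$
and define $A(m,z)=2z/\Xi$ and $B(m,z)=2m/\Sigma$.

At fixed $g$ and $J$, the two residuals $x_k-gS(x_k)-JgS(x_{3-k})$ have Jacobian determinant $\det\mathcal Q$ with respect to $(x_1,x_2)$. Their half-sum and half-difference are
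$$\tfrac12\Sigma\,[B-g(1+J)],\qquad \tfrac12\Xi\,[A-g(1-J)].$$
At a solution, therefore,
$$2g=A+B,\qquad \det\mathcal Q=\tfrac14\Sigma\Xi\,(B_mA_z-B_zA_m).$$

Define
$$L(z)=\frac{z\cosh z-\sinh z}{z\sinh^2z},\quad L(0)=\frac13,\qquad N=\frac{(c+C)(e^m+C)}m-1-cC.$$
Direct differentiation gives
$$\partial_C\ln A=\frac{1-(c+C)L}{c+C},\qquad \partial_m\ln A=\frac{\sinh m}{c+C},$$
$$\partial_C\ln B=\frac{\sinh m}{(c+C)(e^m+C)},\qquad\partial_m\ln B=\frac{N}{(c+C)(e^m+C)}.$$
Consequently
$$\det\mathcal Q=\frac{mz\sinh z}{(c+C)^2(e^m+C)}\,W,\qquad W=[1-(c+C)L]\,N-\sinh^2m.$$
At $z=0$,
$$W(m,0)=\frac{c+1}{3m}\big[(2-c)(1+e^m)-m(2c-1)\big],$$
which has the stated sign.

For the last assertion we use the bound $L\le1/(2+C)$. It is equivalent to
$$z+2z\cosh z\le2\sinh z+\tfrac12\sinh2z.$$
The linear Taylor coefficients agree, and the comparison at order $2j+1$, $j\ge1$, is $4j\le4^j$. Hence, for $0<m\le1$,
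$$1-(c+C)L\ge\frac{2-c}{2+C}>0,\tag{13}$$
with equality in the first step at $z=0$. In the same range $N>0$, and
$$(2+C)^2\,\partial_C\frac N{2+C}=\frac{C^2+4C+2c+(2-c)e^m}m+1-2c>0.$$
It follows that $W(m,z)>W(m,0)$ for $0<m\le1$ and $z>0$.

It remains to show that $g\le\beta_*$ forces $m<m_*$. Suppose $m\ge m_*$. The derivative formulas and (13) give
$$A(m,z)\ge A(m_*,z)>A(m_*,0)=2+2\cosh m_*,$$
$$B(m,z)\ge B(m,0)=m/S(m)\ge m_*/S(m_*).$$
Adding these gives $g>\beta_*$. ∎

### B.2 Comparison with equal weights

**Lemma 5.** *Suppose a solution of (6) has $|J|<1$, $y_1>y_2$, $g_1\ge g_2$, and $g_2\le\beta_*$. Then $\Lambda>0$.*

*Proof.* Suppose $\Lambda\le0$. Then $F>0$. Lemma 1 gives $x_1>|x_2|$ and $T_2>T_1$, so $T_2>1/2$. Put $g=g_2$ and
$$f(x)=gS(x)\big(gS(x)-x\big).$$
Then $f(x_2)=F$. Also $f(x_1)\le F$, because $0<gS(x_1)\le y_1$ and the convex function $y\mapsto y(y-x_1)$ takes the values $0$ and $F$ at $0$ and $y_1$.

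We claim that $f>F$ somewhere in $[\,|x_2|,x_1)$. If $x_2\ge0$, this follows from
$$f'(x_2)=\frac{y_2D_2}{E_2}(2T_2-1)>0.$$
If $x_2=-u<0$, then $T_1=|J|y_2/D_1<y_2/D(u)$, so
$$1<\frac{y_2}{D(u)}+\frac{y_2+u}{D(-u)}.$$
Since $D(u)+D(-u)=(1+e^u)(1+e^{-u})$, this rearranges to $g=y_2(1+e^u)>D(u)$. Hence
$$g\tanh(u/2)>e^u-1-u\tanh(u/2)>u.$$
It follows that $f(u)-f(-u)=g\,[g\tanh(u/2)-u]>0$, which proves the claim.

There is thus an $\hat x\in(|x_2|,x_1]$ with $f(\hat x)=F$. Put $\hat y=gS(\hat x)\le y_1$ and $\hat J=-F/(\hat yy_2)<0$. Then
$$\hat x=\hat y+\hat Jy_2,\qquad x_2=y_2+\hat J\hat y,$$
and $\hat x+x_2>0$ gives $\hat J>-1$. We have constructed an asymmetric solution of (6) with both gains equal to $g$. Its value of $T_2$ is unchanged, and
$$\hat T_1=\frac F{\hat yD(\hat x)}\ge T_1.$$
So $\hat\Lambda\le0$, contradicting Lemma 4. ∎

### B.3 Proof of Theorem 1(a)

We may assume $\eta>0$. Let $(0,\Phi_1)$ be the interval of admissible headings below $\Delta/2$. As $\Phi\to\Phi_1$, either $p-q\to0$ or $\delta\to\pi$. In the second case $\sin q/\sin p\to1$ and $r=y_2\sin\delta/\sin p\to0$. In both cases (9) gives $h\to0$.

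Since $h\to+\infty$ as $\Phi\to0$, the equation $h=\eta$ has a solution in $(0,\Phi_1)$. There $p<q$, so $y_1>y_2$. Lemma 5 gives $\Lambda>0$, and Lemma 3(i) and (ii) give stability. ∎

### B.4 Proof of Theorem 1(b)

Fix $\Delta_2\in(\Delta_1,2\alpha)$ and work in the admissible region $0<\Phi<\Delta\le\Delta_2$.

*Compactness.* The subset where $\Lambda\le0$ is compact. To see this, assume $p\le q$. If $y_2\le1$, then
$$T_1\le\frac{y_2}2,\qquad 1-T_2=\frac{E_2-y_2}{D_2}\ge\frac{1-y_2}{D(2\beta)}.$$
So $\Lambda\le0$ bounds $y_2$ away from zero. It also gives $\pi/3<\delta\le2\,\mathcal U(\Delta_2/2)<\pi$, by Lemma 3(iii). Therefore $\sin p=y_2\sin\delta/r$ is bounded away from zero, as required.

*Openness.* The restless scenes with $\Delta<\Delta_2$ form an open set. Indeed, suppose that scenes having an SC equilibrium with $\Lambda\ge0$ converge. The behavior of $h$ at the endpoints keeps the corresponding headings away from $0$ and $\Delta$. A subsequence converges to an SC equilibrium of the limiting scene with $\Lambda\ge0$.

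*The first instability.* Define
$$\Delta_0=\inf\{\Delta:\ \Lambda(\Phi,\Delta)<0\text{ for some }\Phi\}.$$
By Lemma 3(iii) and (12), $0<\Delta_0\le\Delta_1$. By continuity, $\Lambda\ge0$ whenever $\Delta\le\Delta_0$. For such $\Delta$, Lemma 3 gives $\partial_\Phi h<0$ except possibly at the midpoint. Thus $h(\cdot,\Delta)$ decreases strictly from $+\infty$ to $-\infty$. Each of these scenes has exactly one SC equilibrium and is not restless.

It remains to find restless scenes with $\Delta$ arbitrarily close to $\Delta_0$. There are two cases.

*Case 1: $\Delta_0<\Delta_1$.* For $\Delta\le\Delta_0$ the midpoint has $\Lambda>0$, so $\partial_\Phi h<0$ at every heading. By Lemma 3(ii), the set $\{\partial_\Phi h\ge0\}$ is a closed subset of the compact set $\{\Lambda\le0\}$. Since it avoids $\Delta\le\Delta_0$, it also avoids $\Delta<\Delta_0+\epsilon$ for all small $\epsilon>0$.

By the definition of $\Delta_0$, there is a point $(\Phi,\Delta)$ with $\Lambda<0$ and $\Delta_0<\Delta<\Delta_0+\epsilon$. The scene with this separation and $\eta=h(\Phi,\Delta)$ has no other SC equilibrium. It is restless.

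*Case 2: $\Delta_0=\Delta_1$.* Take $\eta=0$ and let $\Delta\downarrow\Delta_1$. The only zero of $h(\cdot,\Delta_1)$ is the midpoint. Hence all zeros of $h(\cdot,\Delta)$ tend to $\Delta_1/2$, and their fields $(x_1,x_2)$ tend to $(m_0,m_0)$.

The midpoint has $\Lambda<0$ by (12). Every other zero has $x_1\ne x_2$, so Lemma 4 applies after relabeling. Since $\beta>\beta_*$, we have $m_0>m_*$ and $W(m_0,0)<0$. These zeros therefore also have $\Lambda<0$ when $\Delta$ is close to $\Delta_1$. The scene is restless. ∎

## Appendix C. Three or More Targets

We prove Theorem 2.

### C.1 The unwarped observer

Suppose $\mu$ is constant. Scenes with $\sum_k\rho_ke^{i\varphi_k}\ne0$ are dense. For such a scene $\gamma=0$ is not a critical point of $\mathcal G$, so a global minimizer is nonzero. Changing the heading merely rotates $\mathcal G$. At some heading the minimizer is real and positive, so the scene is not restless. Thus $K_{\min}=\infty$.

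### C.2 A ring of targets

Suppose $\mu$ is not constant. We claim that a scene is restless whenever the measure with masses $\rho_k$ at the bearings $\varphi_k$ is weakly close enough to the uniform measure. For large $K$ this includes a neighborhood of $K$ equal, equally spaced targets, so $K_{\min}<\infty$.

If the claim fails, take scenes converging to the uniform measure, each having an SC equilibrium with $\mathcal Q_{22}\ge0$. Pass to a subsequence on which the heading and $R$ converge. In the limit, with $r=2\beta R\ge0$,
$$R=\frac1\pi\int_0^\pi\cos\mathcal U\,S(r\cos\mathcal U)\,d\theta,\qquad 0\le\mathcal Q_{22}=1-\frac{2\beta}\pi\int_0^\pi\sin^2\mathcal U\,S'(r\cos\mathcal U)\,d\theta.$$
Let $\psi(u)=\sin u\,S(r\cos u)$, which is positive on $(0,\pi)$. Changing variables and integrating by parts gives
$$0\le\pi R\mathcal Q_{22}=\int_0^\pi\psi'(u)\mathcal V'(u)\,du=-\int_0^\pi\psi\,d\mathcal V'.$$
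The boundary term at $\pi$ vanishes because $(\pi-u)\mathcal V'(u)\le\int_u^\pi\mathcal V'\to0$. Since $\mathcal V'$ is nondecreasing and not constant, the right side is negative. This is a contradiction.

### C.3 Three targets at high noise

Let $\mu$ be nonconstant and $\beta\le\beta_*$. Take three equal targets spaced $2\pi/3$ apart. At every heading,
$$\sum_k\cos\theta_k=0,\qquad\sum_k\cos^2\theta_k=\tfrac32,\qquad\sum_k\max(\cos\theta_k,0)\le1.$$
Also $c_k:=\cos\tilde\theta_k\le\cos\theta_k$, with at least one strict inequality. We show that the real part of the SC equation,
$$\frac r{2\beta}=\frac13\sum_kc_kS(rc_k),\tag{14}$$
has no solution $r\ge0$.

The value $r=0$ is excluded by $\sum_k c_k<0$. If $r>0$, then (14) gives $r/S(r)\le2\beta/3<2.1$, and hence $r<1.85$.

Let $M(x)=x/2+x^2/4$ for $x\ge-1$, and $M(x)=-1/4$ for $x\le-1$. This function is nondecreasing, and
$$xS(x)\le M(x)\le x/2+x^2/4\qquad(x\ge-1.85).$$
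For $x\ge-1$, the first inequality follows from $xS(x)=x/2+(x/2)\tanh(x/2)$. On $[-1.85,-1]$ it is equivalent to $1+e^{|x|}\le4|x|$. That holds at both endpoints, and hence throughout by convexity.

Multiplying (14) by $r$ now gives
$$\frac{r^2}{2\beta}\le\frac13\sum_kM(r\cos\theta_k)\le\frac{r^2}8,$$
which contradicts $\beta<4$. The set of pairs $(\Phi,r)\in S^1\times[0,2\beta]$ is compact, so nearby scenes have no SC equilibrium either. Thus $K_{\min}\le3$.

A single target is never restless: when the observer faces it, the minimizer of $\mathcal G$ is real and positive. For $\beta\le\beta_*$, Theorem 1(a) shows that the restless two-target scenes have empty interior, so $K_{\min}=3$. For $\beta>\beta_*$ under (F), Theorem 1(b) gives $K_{\min}=2$. ∎

## Appendix D. Dynamics in a Restless Scene

We prove Theorem 3. For $0\le\Phi\le\Delta$ we have $0<p+q<\pi$, so $\gamma\ne0$ and $-p<\Theta<q$. The vector field (1) is $C^1$ near these states, and it points inward at $\Phi=0$ and $\Phi=\Delta$. The heading therefore remains in $(0,\Delta)$. Also $\liminf n_k\ge\rho_kS(-2\beta)>0$.

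Suppose $\Phi(t)\to\Phi_\infty$. The limit set of the trajectory is compact and invariant. The heading is constant on it, so $\Theta=0$ there. Thus $0<\Phi_\infty<\Delta$, and the limit set lies on the line
$$\Phi=\Phi_\infty,\qquad n_1\sin p=n_2\sin q.$$
The extreme points of a compact invariant subset of a line are equilibria. By Lemma 2 there is at most one SC equilibrium with heading $\Phi_\infty$. The whole trajectory therefore converges to it.

The set of SC equilibria is compact. At each of them, the Jacobian of $\rho_kS(x_k)-n_k$ with respect to $(n_1,n_2)$ has determinant $\det\mathcal Q<0$, and hence a positive eigenvalue. Multiply the full Jacobian of (1) by $\tau_0$. Its neural rows are then independent of $\tau_0$, and its heading row tends uniformly to zero as $\tau_0\to0$. For small $\tau_0$, every SC equilibrium thus has an eigenvalue with positive real part.

We finish with the standard argument for avoidance of saddles. The center-stable manifold theorem [7, Theorem III.7] applies to a fixed point of a $C^1$ local diffeomorphism having an eigenvalue outside the unit circle. It gives a neighborhood such that all forward orbits remaining there lie in a disc of positive codimension, which has measure zero. Apply this to the time-one map, and cover the SC equilibria by finitely many such neighborhoods. Every initial state whose heading converges lies in a countable union of preimages of the discs. That union has measure zero. ∎

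## Appendix E. The Low-Noise Limit

We prove Theorem 4. Since $\Delta\to\alpha\le\pi/2$, we may assume $\Delta\le2\pi/3$. The logarithmic derivative of a group size with respect to $\Phi$ is bounded by the Lipschitz constant of $\omega$ divided by its mean over the visual arc. For arcs centered in $[-2\pi/3,2\pi/3]$, that mean is bounded below. Hence $d\eta/d\Phi$ is uniformly bounded on $[0,\Delta]$.

### E.1 Equilibria

Put $v=2\beta\,\mathcal U'(0)\Phi$. At any SC equilibrium, $y_2\le g_2=O(1)$. Thus $x_1\ge-g_2$ is bounded below, and $y_1=g_1S(x_1)$ is at least a constant times $\beta$. For large $\beta$ we then have $p<q$ and $\sin p\le y_2/y_1=O(1/\beta)$. So $v$ is uniformly bounded over all SC equilibria.

Now consider the state of Lemma 2 at any heading with bounded $v>0$. Uniformly in such $v$,
$$2\beta p=v+o(1),\qquad 2\beta(\pi/2-q)=\xi+\lambda v+o(1).\tag{15}$$
Since $r<2\beta$, equation (8) shows that $y_2$, $x_2$ and $y_2/S(x_2)$ are bounded. It follows that $y_1/S(x_1)\sim2\beta$, and hence $r\sim2\beta$. Therefore
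$$y_2=v+o(1),\qquad x_2=\xi+\lambda v+o(1),\qquad\Lambda=\frac{E_2-y_2}{D_2}+o(1).$$

This state is an equilibrium of the given scene exactly when $y_2/S(x_2)=2\beta\rho_2(\Phi)$. The right side is $g+o(1)$, so the limiting equation is $v/S(\xi+\lambda v)=g$. With $x=\xi+\lambda v$, it becomes
$$\chi(x):=x-\tfrac12\lambda g\tanh(x/2)=\xi+\tfrac12\lambda g.\tag{16}$$
At a root, the limiting value of $\Lambda$ has the sign of $1-gS'(x)$.

Equation (16) always has a root. Since $S'(x)=1/(2+2\cosh x)$, every root has $gS'(x)<1$ when $g<4$. When $g=2+2\cosh w$ with $w\ge0$, the sign of $1-gS'(x)$ is that of $|x|-w$. The odd function $\chi$ increases to infinity on $[w,\infty)$, and
$$\chi(w)=w-\lambda\sinh w.$$
Inside $\mathcal L_\lambda$, every root therefore has $gS'(x)>1$. Outside its closure, some root has $gS'(x)<1$.

For (a), a sequence of SC equilibria with $\Lambda\ge0$ would have a subsequence converging to a root with $gS'(x)\le1$. This is impossible inside the lens.

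For (b), take a root with $gS'(x)<1$. The derivative of $v/S(\xi+\lambda v)$ there is $(1-\lambda gS'(x))/S(x)>0$. By the intermediate value theorem, there are SC equilibria converging to this root, and their values of $\Lambda$ have a positive limit. Since $\cot p\to\infty$, identity (11) gives $\partial_\Phi h\to-\infty$. As $d\eta/d\Phi$ is bounded, Lemma 3(i) shows that they are stable.

### E.2 Relaxation oscillations

Rescale time by the factor $\kappa\,\mathcal U'(0)/2$, and put $\varepsilon=\kappa\,\mathcal U'(0)\tau_0/2$ and $y=y_2$. Use the variables $(n_1,y,v)$. By (15), the vector field (1) converges uniformly on compact subsets of $\{n_1>0,\ v>0\}$ to
$$\varepsilon\dot n_1=1-n_1,\qquad \varepsilon\dot y=gS\big(y+n_1[\xi-(1-\lambda)v]\big)-y,\qquad \dot v=y-n_1v.\tag{17}$$
On the attracting plane $n_1=1$, this is the familiar model of a self-exciting neural population with slow linear negative feedback (see, for example, [8]). Here the heading supplies the feedback, with strength $1-\lambda$.

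Parameterize the critical curve $\dot y=0$ in this plane by the argument $x$ of $S$. Then
$$y=gS(x),\qquad v=\frac{\xi+gS(x)-x}{1-\lambda},\qquad \dot v=\frac{\chi(x)-\xi-\lambda g/2}{1-\lambda}.$$
The curve is S-shaped, with nondegenerate folds at $x=\pm w$. Its outer branches attract and its middle branch repels. Inside the lens, $\dot v>0$ for $x\ge w$ and $\dot v<0$ for $x\le-w$. The slow flow on each outer branch is therefore directed toward its fold, and $\dot v$ does not vanish at the folds.

A smooth planar slow-fast system with these properties has, for small $\varepsilon$, a hyperbolic attracting periodic orbit that converges to the singular hysteresis loop as $\varepsilon\to0$ [9, Theorem 2.1]. The range of $v$ on that loop has length $2(\sinh w-w)/(1-\lambda)$. The periodic orbit lies in $0<y<g$, $0<v<g$, as one sees by examining the extrema of $y$ and $v$ in (17).

Fix such an $\varepsilon$. Choose a short transversal segment $I$ that the planar return map sends into its interior. Since $n_1-1$ decays exponentially, the return map of (17) sends $I\times[1-\sigma,1+\sigma]$ into its interior for small $\sigma>0$. By transversality and uniform convergence, (1) has a continuous return map with the same property for large $\beta$. Brouwer's theorem gives a fixed point, and hence a nonconstant periodic solution. Like any periodic solution of (1), it satisfies $0<n_k<1$.

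The rectangle can be taken arbitrarily small, so these solutions can be chosen to converge to the planar orbit as $\beta\to\infty$. Substituting $\Phi=v/(2\beta\,\mathcal U'(0))$ gives the amplitude in (c). ∎
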